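# THE PRICE OF SPARSITY IN LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Gaussian data are mapped from dimension $p$ to $d=\alpha p$ by a dense i.i.d. matrix, the error of linear discriminant analysis (LDA) approaches a known deterministic limit. We ask how close a data-independent projection with $s$ nonzeros per column can come to this limit. We assume two equiprobable classes, known statistics, a covariance with bounded condition number and a fixed rational $\alpha$, and we measure the worst-case excess of the mean error as $p\to\infty$. Among well-conditioned projections, the best excess has exact order $s^{-2}$, whereas symmetric i.i.d. entries lose at least order $s^{-1}$. No projection does better than order $s^{-3}$. Conditioning does matter: for $\alpha=1/2$, we construct an ill-conditioned projection with entries $0,\pm1$ whose excess is $O(s^{-2.29})$. All these bounds come from one explicit functional of the row space.

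## 1. INTRODUCTION

LDA is the Bayes rule for two Gaussian classes with a common covariance. In high dimension it is often applied to a random projection of the data [1]. Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini [2] found the exact effect of this step when $d$ is proportional to $p$: a dense i.i.d. projection acts as a ridge added to the covariance, whatever the law of its entries, under a moment condition. Such a projection costs $dp$ operations per data point. A matrix with $s$ nonzeros per column costs only $sp$, so it is natural to ask how much of their result survives at that cost.

The ridge equivalence extends to asymptotically free sketches [3], and freeness can be produced by flat orthogonal matrices and random signed permutations [4]. These results give no rate in $s$. For related problems, rotation-invariant sketches are minimax optimal [5], and there is a criterion for matching Gaussian accuracy on Haar-distributed inputs [6]. Known sparsity bounds concern other quantities, namely distortion [7, 8], smallest singular values [9, 10] and inversion bias [11]. Particular sparse ensembles have been compared with dense ones in multiuser detection [12, 13]. The closest question in spirit is the tradeoff between the density of a code and its gap to capacity [14].

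In this paper, we bound the worst-case excess of the mean error over the limit of [2]. We show that every projection loses at least a constant times a functional $\Delta$ of its row space, and that randomly shuffled block-diagonal projections lose at most a constant times $\Delta$, up to terms that vanish as $p\to\infty$. For equal priors, well-conditioned covariances and rational $d/p$, this gives the following rates.

| Projection with $s$ nonzeros per column | Every such projection loses | Some such projection loses |
|---|---|---|
| Symmetric i.i.d. entries ($s$ on average) | $\Omega(s^{-1})$ | |
| Independent random signs, any magnitudes | $\Omega(s^{-2})$ | |
| Bounded condition number | $\Omega(s^{-2})$ | $O(s^{-2})$ |
| Unrestricted | $\Omega(s^{-3})$ | $O(s^{-2.29})$ if $d=p/2$ |

The third row is tight. The last row shows that ill-conditioning gives a polynomial gain, but we do not determine its exact exponent.

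Section 2 sets up the problem. Section 3 contains the results and their proofs, and Section 4 lists the questions that remain.

## 2. LINEAR DISCRIMINANT ANALYSIS WITH SPARSE PROJECTIONS

### 2.1. Projected LDA

For a subspace $L$ with basis matrix $V$ and orthogonal projector $P_L$, and for $C\succ0$, let $M_L(C)=V(V^\top CV)^{-1}V^\top$. Then

$$\mu^\top M_L(C)\mu=\max_{x\in L}\,(2\mu^\top x-x^\top Cx),\tag{1}$$

with the maximum attained at $x=M_L(C)\mu$. Moreover,

$$\operatorname{tr}CM_L(C)=\dim L,\qquad \frac{P_L}{\lambda_{\max}(C)}\preceq M_L(C)\preceq\frac{P_L}{\lambda_{\min}(C)}.\tag{2}$$

Consider two equiprobable classes $\mathcal N(\mu_0,C)$ and $\mathcal N(\mu_1,C)$ in $\mathbb R^p$, and put $\mu=\mu_0-\mu_1$. If $W\in\mathbb R^{d\times p}$ has row space $R$, then LDA applied to $Wx$ errs with probability $f(q)$, where

$$f(q)=\Phi(-\sqrt q/2),\qquad q=\mu^\top M_R(C)\mu .$$

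For dense i.i.d. matrices, the limit found in [2] is $f(\bar q)$, where

$$\bar q=\mu^\top(C+\delta_dI)^{-1}\mu,\qquad \operatorname{tr}C(C+\delta_dI)^{-1}=d.\tag{3}$$

### 2.2. Sparse projections

We call $W$ *$s$-sparse* if, almost surely, each column has at most $s$ nonzero entries. For a symmetric matrix $G$, write

$$\Psi_2(G)=\sum_iG_{ii}^2,\qquad\Psi_4(G)=\sum_{i,j}G_{ij}^4,\qquad\Psi=\Psi_2+\Psi_4 .$$

Given the ratio $\alpha=d/p$, we attach to a subspace $L\subset\mathbb R^n$ the number

$$\Delta(L)=\frac1n\Psi(B),\qquad B=P_L-\alpha I.\tag{4}$$

For a matrix, $\Delta$ refers to its row space. It is small when the projector has a nearly constant diagonal and spreads its other entries thinly.

## 3. MAIN RESULTS

### 3.1. Technical assumptions

**Assumption 1** (Dimensions and statistics). *The ratio $\alpha=d/p\in(0,1)$ is a fixed rational number. The vector $\mu$ is arbitrary, and $I\preceq C\preceq\kappa I$ for a fixed $\kappa>1$.*

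**Assumption 2** (Projection matrix). *$W$ is a random $d\times p$ matrix whose law does not depend on $(\mu,C)$.*

Both assumptions are in force throughout. We study the excess

$$\mathcal E(W)=\sup_{\mu,C}\ \{\mathbb Ef(q)-f(\bar q)\}.$$

Our lower bounds use only diagonal $C$ and unit $\mu$, so the hard instances are covered by [2]. The letters $c$ and $K$ denote positive constants that depend only on $\alpha$ and $\kappa$ and may change from line to line. Note that $(1-\alpha)/\alpha\le\delta_d\le\kappa(1-\alpha)/\alpha$.

### 3.2. Asymptotic performance

Both directions rest on the following estimate for a random diagonal covariance. Its proof is a Lindeberg-type replacement argument (cf. [15]).

**Lemma 1.** *Let $L\subset\mathbb R^n$ be a subspace, and let $D$ be diagonal with i.i.d. entries $D_j\in[1,\kappa]$. Define $\delta_*>0$ by $\mathbb E[D_1/(D_1+\delta_*)]=\alpha$, and set*

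$$\mathcal V=\frac1n\sum_j\mathbb E\Big(M_L(D)_{jj}-\frac1{D_j+\delta_*}\Big)^2.$$

*Then $c\operatorname{Var}(D_1)\,\Delta(L)\le\mathcal V\le K\Delta(L)$.*

*Proof.* **Step 1: centering.** The number $\alpha\delta_*/(1-\alpha)$ lies in $[1,\kappa]$. After dividing $D$ and $\delta_*$ by it, we may assume that $\delta_*=(1-\alpha)/\alpha$ and that the $D_j$ range over a subinterval of $[1/\kappa,\kappa]$ containing $1$. Put

$$\Lambda=\alpha(D+\delta_*I),\qquad\Omega=\operatorname{diag}(\omega_j)=(I-D)\Lambda^{-1}.$$

Then $I+\alpha\Omega=\Lambda^{-1}$, so $\mathbb E\omega_j=0$. The $\omega_j$ range over an interval $J\ni0$, and $c\operatorname{Var}(D_1)\le\mathbb E\omega_1^2\le K$.

The matrix $I+(D-I)P_L=\Lambda(I-\Omega B)$ is invertible, and multiplying it on the left by $M_L(D)$ gives $P_L$. Hence

$$M_L(D)=\alpha\Lambda^{-1}+\Lambda^{-1}G(\omega)\Lambda^{-1},\qquad G(\omega)=B(I-\Omega B)^{-1}.$$

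Thus $G(x)$ is symmetric with $\|G(x)\|\le K$ for all $x\in J^n$. Also, $n\mathcal V$ is within constant factors of $\mathbb E\Psi_2(G(\omega))$.

**Step 2: changing one coordinate.** Let $G=G(x)$ and $g=Ge_l$. Then $\partial_lG=gg^\top$ and $\partial_l^2G=2G_{ll}\,gg^\top$, so

$$\partial_l^2\Psi_2=2\sum_ig_i^4+4G_{ll}\sum_iG_{ii}g_i^2,\qquad
\partial_l^2\Psi_4=12\sum_{i,j}G_{ij}^2g_i^2g_j^2+8G_{ll}\sum_{i,j}G_{ij}^3g_ig_j .$$

Move $x_l$ by $h$ within $J$, and call the new matrix $\tilde G$. The resolvent identity gives

$$\tilde G=G+h\lambda\,gg^\top,\qquad\tilde Ge_l=\lambda g,\qquad\lambda=1+h\tilde G_{ll}=(1-hG_{ll})^{-1}.$$

In particular $c\le|\lambda|\le K$. Substitute these expressions, and use $\sum_ig_i^4\le K$ and the arithmetic–geometric mean inequality. At the new point we get

$$|\partial_l^2\Psi|\le K\Big(\sum_ig_i^4+|G_{ll}|\sum_i|G_{ii}|g_i^2+\sum_{i,j}G_{ij}^2g_i^2g_j^2+|G_{ll}|\Big|\sum_{i,j}G_{ij}^3g_ig_j\Big|\Big),\tag{5}$$

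$$\partial_l^2\Psi_2\ge c\sum_ig_i^4-K\Big(G_{ll}^2+|G_{ll}|\sum_i|G_{ii}|g_i^2\Big),\tag{6}$$

where the right-hand sides are evaluated at the old point.

The matrix $H=(G_{ij}^2)$ has bounded row sums, so $\|H\|\le K$. Also $\|H\|_F^2=\Psi_4$. Summed over $l$, the four terms in (5) are therefore at most

$$\Psi_4,\qquad K\Psi_2,\qquad\operatorname{tr}H^3\le K\Psi_4,\qquad\Psi_2^{1/2}\,\|G\,(G_{ij}^3)\,G\|_F\le K(\Psi_2\Psi_4)^{1/2}.$$

So the right-hand side of (5) sums to at most $K\Psi$, and that of (6) sums to at least $c\Psi-K\Psi_2$.

**Step 3: interpolation.** Under $\mathbb E_t$, let each $x_j$ independently equal $\omega_j$ with probability $t$ and $0$ otherwise. Let $\omega'$ be an independent copy of $\omega_1$. Since $\mathbb E\omega'=0$, Taylor's formula gives, for smooth $F$,

$$\frac d{dt}\mathbb E_tF=\sum_l\mathbb E_t\big[F|_{x_l=\omega'}-F|_{x_l=0}\big]
=\sum_l\mathbb E_t\Big[\omega'^2\int_0^1(1-u)\,\partial_l^2F|_{x_l=u\omega'}\,du\Big].$$

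By (5), $|\frac d{dt}\mathbb E_t\Psi|\le K\mathbb E_t\Psi$. Since $G(0)=B$, we obtain $cn\Delta\le\mathbb E_t\Psi\le Kn\Delta$ on $[0,1]$, which proves the upper bound. By (6),

$$\frac d{dt}\mathbb E_t\Psi_2\ge\mathbb E\omega_1^2\,\big(cn\Delta-K\mathbb E_t\Psi_2\big).$$

Integrating gives $\mathbb E_1\Psi_2\ge c\,\mathbb E\omega_1^2\,n\Delta$, which is the lower bound. □

**Proposition 1** (Converse). *Every projection satisfies $\mathcal E(W)\ge0$ and*

$$\mathcal E(W)\ge c\,\mathbb E\Delta(W)-K/p .$$

*Proof.* Fix a diagonal covariance $D$. Let $q_j=M_R(D)_{jj}\in[0,1]$ and $\bar q_j=1/(D_j+\delta_d)\in[c,1]$ be the values of $q$ and $\bar q$ at $\mu=e_j$. The function $f$ is decreasing, with $f''\ge c$ on $(0,1]$. The weights $\pi_j=D_j/|f'(\bar q_j)|$ lie in $[c,K]$, and

$$\sum_j\pi_j\big(f(q_j)-f(\bar q_j)\big)\ge-\sum_jD_j(q_j-\bar q_j)+c\sum_j(q_j-\bar q_j)^2 .$$

By (2) and (3), $\sum_jD_jq_j=\dim R\le d=\sum_jD_j\bar q_j$. The first term on the right is thus nonnegative, and

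$$\mathcal E(W)\ge\frac cp\sum_j\mathbb E(q_j-\bar q_j)^2\ge0.\tag{7}$$

Now draw the $D_j$ uniformly from $\{1,\kappa\}$, independently of each other and of $W$. The function $\delta\mapsto p^{-1}\sum_jD_j/(D_j+\delta)$ has slope at most $-c$ on $[0,\kappa/\alpha]$. At $\delta_*$ it has mean $\alpha$ and variance at most $1/p$. Hence $\mathbb E(\delta_d-\delta_*)^2\le K/p$. Average (7) over $D$, replace $\delta_d$ by $\delta_*$, and apply Lemma 1 conditionally on $W$. □

So no data-independent projection improves on the limit of [2] for all statistics at once, and matching that limit requires $\mathbb E\Delta\to0$.

We now show that the loss $\Delta$ is attainable, even for non-diagonal covariances. Let $W_0$ be an $\alpha N\times N$ matrix of full row rank. For $p$ a multiple of $N$, the *shuffled tiling* of $W_0$ is

$$W=(I_{p/N}\otimes W_0)\,\Pi,$$

where $\Pi$ is a uniformly random signed permutation matrix. It has the same column sparsity, condition number and value of $\Delta$ as $W_0$.

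**Proposition 2** (Achievability). *For $p\ge N^2$, the shuffled tiling of $W_0$ satisfies*

$$\sup_{\mu,C}|\mathbb Ef(q)-f(\bar q)|\le K\Delta(W_0)+O(p^{-1/2}),$$

*where the implied constant depends only on $\alpha$, $\kappa$ and $N$.*

The proof is a cavity argument. The decoupling behind it is akin to freeness over the diagonal [16], but we derive what we need directly. Within the proof, $O(\cdot)$ may depend on $N$, while $K$ may not.

*Proof.* Let $L_0$ be the row space of $W_0$. The matrix $\Pi$ splits $[p]$ into random blocks $S$ of size $N$. It places on each block a copy $R_S$ of $L_0$ through an independent uniform signed bijection, and $R=\bigoplus_SR_S$. Until Step 5 we take $\|\mu\|=1$. Put

$$M=M_R(C),\qquad v=M\mu,\qquad w=\mu-Cv .$$

Then $q=\mu^\top v\in[0,1]$ and $\|v\|,\|w\|\le K$.

**Step 1: freeing blocks.** For a union $H$ of blocks, let $M^H=M_{R+\mathbb R^H}(C)$ and

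$$\Sigma^H=(M^H)_{HH},\qquad m^H=(M^H\mu)_H,\qquad q^H=\mu^\top M^H\mu .$$

These depend only on the configuration outside $H$. By (2), $\kappa^{-1}I\preceq\Sigma^H\preceq I$. Write $A=(\Sigma^H)^{-1}$.

Over $x\in R+\mathbb R^H$ with $x_H=y$ fixed, the objective in (1) has maximum $q^H-(y-m^H)^\top A(y-m^H)$. Consequently, if any subspace $L\subset\mathbb R^H$ is placed on $H$, the resulting $v,w,q$ satisfy

$$v_H=M_L(A)Am^H,\qquad w_H=A(m^H-v_H),\qquad q=q^H-(m^H)^\top\big(A-AM_L(A)A\big)m^H.\tag{8}$$

In particular,

$$m^H=v_H+\Sigma^Hw_H.\tag{9}$$

We also need $\Sigma^H$ in terms of $M$. Let $Z=I-MC$ and $Y=Z^\top CZ=C-CMC$. Let the columns of $F$ be an orthonormal basis of $R^\perp\cap\mathbb R^H$, each supported in one block. Then $R+\mathbb R^H$ is the $C$-orthogonal sum of $R$ and the range of $ZF$, so

$$M^H=M+ZF(F^\top YF)^{-1}F^\top Z^\top .\tag{10}$$

Here $F^\top YF\succeq I$, because $C\succeq I$ and $Zx-x\in R$ for every $x$. For $|H|\le N^2$, it follows that $\Sigma^H$ is an $O(1)$-Lipschitz function of the submatrices $M_{HH},Z_{HH},Y_{HH}$. Deleting their entries between different blocks turns $\Sigma^H$ into $\bigoplus_{S\subset H}\Sigma^S$.

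For a coordinate $j$ in block $S$, define

$$D_j=1/\Sigma^S_{jj}\in[1,\kappa],\qquad m_j=m^S_j .$$

By (9), $\sum_jm_j^2\le K$.

**Step 2: an effective ridge.** For a diagonal $N\times N$ matrix $D^\circ$ with entries in $[1,\kappa]$, let $\tau_l\in[0,1]$ be the $(l,l)$ entry of $M_{L_0}(D^\circ)$ after $D^\circ_l$ is replaced by $1$. The Sherman–Morrison formula gives

$$M_{L_0}(D^\circ)_{ll}=\frac{\tau_l}{1+(D^\circ_l-1)\tau_l}.\tag{11}$$

This map of $\tau_l$ is bi-Lipschitz on $[0,1]$, and it sends $1/(1+\delta)$ to $1/(D_l^\circ+\delta)$.

Given $\Pi$, draw the entries of $D^\circ$ independently from the list $D_1,\dots,D_p$. Draw $l$ uniformly from $[N]$, and let $\tau^\circ=\tau_l$. Lemma 1 and (11) yield

$$\operatorname{Var}(\tau^\circ\mid\Pi)\le K\Delta(W_0).\tag{12}$$

By (2), the conditional mean $\tau_\Pi=\mathbb E[\tau^\circ\mid\Pi]$ lies in $[\alpha/\kappa,1]$.

Changing the configuration on two blocks changes $M$, $Z$ and $Y$ by matrices of rank and norm $O(1)$. The norms of the diagonal blocks of a matrix sum to at most its nuclear norm. So, by (10), the $D_j$ change by $O(1)$ in total, and $\tau_\Pi$ changes by $O(1/p)$. The martingale that reveals $\Pi$ one coordinate at a time therefore has increments $O(1/p)$, and

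$$\operatorname{Var}\tau_\Pi=O(1/p).\tag{13}$$

Set $\bar\tau=\mathbb E\tau_\Pi$ and $\hat\delta=1/\bar\tau-1\in[0,\kappa/\alpha]$. Neither depends on $\mu$.

**Step 3: transposing an array of blocks.** Fix a coordinate $i$. Choose uniformly an $N\times N$ array of coordinates that has $i$ in its top left cell and whose rows are distinct blocks of $\Pi$. Let $H$ be its set of entries, $S_1$ its first row and $T$ its first column.

Define $\Pi'$ to agree with $\Pi$ outside $H$ and to use the columns of the array as blocks, with fresh signed bijections. The array is uniform among arrays of distinct coordinates with $i$ in the corner. Hence exchanging $\Pi$ with $\Pi'$ and transposing the array preserves the joint law. The two configurations share $\Sigma^H$, $m^H$ and $q^H$. Unprimed quantities refer to $\Pi$ and primed ones to $\Pi'$.

Let $\xi^2$ be the sum of the squared entries of $M,Z,Y$ over pairs of coordinates in different rows of the array. These matrices have bounded norm, and the rows other than $S_1$ are uniformly chosen blocks. Thus $\mathbb E\xi^2=O(1/p)$. By Step 1,

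$$\Sigma^H=\bigoplus_{S\subset H}\Sigma^S+O(\xi).$$

By (9), it follows that $\mathbb E\|m^H_{H\setminus S_1}\|^2=O(1/p)$.

By symmetry, both conclusions also hold with columns in place of rows. Two distinct cells always differ in their row or in their column. So there is a bounded random variable $\eta$ with $\mathbb E\eta^2=O(1/p)$ such that

$$\Sigma^H=\operatorname{diag}(1/D_j)_{j\in H}+O(\eta),\qquad\|m^H_{H\setminus\{i\}}\|\le\eta,\qquad m^H_i=m_i+O(\eta\rho_i).\tag{14}$$

Here $\rho_i=\|v_H\|+\|w_H\|$. We have $\|m^H\|\le\rho_i$, $|m_i|\le\rho_i$ and $\sum_i\mathbb E\rho_i^2=O(1)$.

**Step 4: one coordinate.** Let $\hat M=M_{R'_T}(\operatorname{diag}(D_j)_{j\in T})$. Inserting (14) into (8) for $\Pi'$ gives

$$w_i'-\hat\delta v_i'=D_im_i\big[1-(D_i+\hat\delta)\hat M_{ii}\big]-(D_i+\hat\delta)\sum_{j\in T\setminus\{i\}}\hat M_{ij}D_jm_j^H+O(\eta\rho_i),\tag{15}$$

$$q'=\hat q+O(\eta),\qquad\hat q=q^{S_1}-D_i(1-D_i\hat M_{ii})m_i^2 .$$

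In the last line we used $q^{S_1}=q^H+O(\eta)$. This is (8) with $L=\mathbb R^{S_1}\oplus\bigoplus_{S\subset H\setminus S_1}R_S$.

Let $\varphi:\mathbb R\to[-1,1]$ be 1-Lipschitz, and multiply (15) by $\varphi(q')$. Replacing $\varphi(q')$ by $\varphi(\hat q)$ costs $O(\eta\rho_i)$. Flipping the sign attached to $i$ in $\Pi'$ negates the sum over $j$ and leaves $\hat q$ unchanged. That sum therefore contributes zero in expectation.

For the first term, use (11) to write $\hat M_{ii}=\tau/(1+(D_i-1)\tau)$. Then

$$1-(D_i+\hat\delta)\hat M_{ii}=\frac{\bar\tau-\tau}{\bar\tau\,(1+(D_i-1)\tau)} .$$

So the first term of (15) times $\varphi(\hat q)$ equals $m_i(\bar\tau-\tau)\,g_\Pi(\tau)$. The function $g_\Pi$ is determined by $\Pi$, and it is bounded by $K$ and $K$-Lipschitz on $[0,1]$.

Given $\Pi$, the other coordinates of $T$ are within total variation distance $O(1/p)$ of independent uniform ones. Hence the law of $\tau$ is within $O(1/p)$ of that of $\tau^\circ$. Also,

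$$\big|\mathbb E[(\bar\tau-\tau^\circ)g_\Pi(\tau^\circ)\mid\Pi]\big|\le K|\bar\tau-\tau_\Pi|+K\operatorname{Var}(\tau^\circ\mid\Pi).$$

Since $\Pi'$ has the law of $\Pi$, we conclude from (12), (13) and the Cauchy–Schwarz inequality that

$$\big|\mathbb E(w_i-\hat\delta v_i)\varphi(q)\big|\le K\Delta(W_0)\,(\mathbb Em_i^2)^{1/2}+O(p^{-1/2})\,(\mathbb E\rho_i^2)^{1/2}.\tag{16}$$

**Step 5: conclusion.** Let $u=(C+\hat\delta I)^{-1}\mu$ and $q_*=\mu^\top u$. Then $\|u\|\le1$ and $u^\top(w-\hat\delta v)=q_*-q$. Summing (16) against $|u_i|$ gives

$$|\mathbb E(q_*-q)\varphi(q)|\le e,\qquad e=K\Delta(W_0)+O(p^{-1/2}).$$

Taking $\varphi=1$, and then $\varphi(x)=q_*-x$ on $[0,1]$, we obtain $|\mathbb Eq-q_*|\le e$ and $\mathbb E(q-q_*)^2\le e$.

The first bound holds for every unit $\mu$, so $\|\mathbb EM-(C+\hat\delta I)^{-1}\|\le e$. Since $\operatorname{tr}CM=d$, comparison with (3) gives $|\hat\delta-\delta_d|\le Ke$. Therefore $X=q/\bar q$ satisfies

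$$|\mathbb EX-1|+\mathbb E(X-1)^2\le Ke .$$

As $X$ is invariant under scaling of $\mu$, this holds for every $\mu\ne0$.

Finally, let $g(x)=f(\bar qx)$. Uniformly in $\bar q$, the quantities $|g|$, $|g'(1)|$ and $\sup_{x\ge1/2}|g''(x)|$ are bounded. Hence $|g(x)-g(1)-g'(1)(x-1)|\le K(x-1)^2$ for all $x\ge0$. Taking expectations at $x=X$ completes the proof. □

Propositions 1 and 2 reduce the design of a sparse projection to a question with no data in it: how small can $\Delta$ be for a subspace with a sparse basis?

### 3.3. Lower bounds under sparsity

**Proposition 3** (Cost of sparsity). *Let $s\ge1$. Then $\mathcal E(W)\ge c\beta-K/p$ in each of the following cases.*

1. *$\beta=s^{-3}$, if $W$ is $s$-sparse.*
2. *$\beta=(\chi s)^{-2}$, if $W$ is $s$-sparse and almost surely has rank $d$ and condition number at most $\chi$.*
3. *$\beta=s^{-2}$, if $W$ is $s$-sparse and, given the magnitudes of its entries, their signs are independent and uniform.*
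4. *$\beta=s^{-1}$, if the entries of $W$ are i.i.d., symmetric, and nonzero with probability $s/d\le1/4$.*

Case 3 covers the sparse sign sketches of [7, 10], and case 4 covers very sparse random projections [17].

*Proof.* By Proposition 1, it suffices to show that $\mathbb E\Delta\ge c\beta$. Let $u_1,\dots,u_r$ be the nonzero rows of $W$, scaled to unit norm, and let $X=\sum_au_au_a^\top$. Since $Bu_a=(1-\alpha)u_a$ and $r\ge\operatorname{tr}P_R=\alpha p+\operatorname{tr}B$,

$$\sum_{i,j}B_{ij}X_{ij}=(1-\alpha)r,\qquad \frac rp\ge\alpha-\sqrt\Delta.\tag{17}$$

**Cases 1 and 2.** Let $k_a$ be the number of nonzeros of $u_a$. Then

$$\sum_{i,j}|X_{ij}|\le\sum_ak_a\le sp,\qquad\|X\|_F^2\le r\|X\| .$$

Hölder's inequality with exponents $4,2,4$, applied to $|B_{ij}|\,|X_{ij}|^{1/2}|X_{ij}|^{1/2}$, gives

$$(1-\alpha)r\le(p\Delta)^{1/4}(sp)^{1/2}(r\|X\|)^{1/4}.$$

By (17), either $\Delta\ge\alpha^2/4$, or $r/p\ge\alpha/2$ and $\Delta\ge c/(s^2\|X\|)$.

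In case 2 we have $\|X\|\le\chi^2$, because each row of $W$ has norm at least $\sigma_{\min}(W)$. In case 1, the Cauchy–Schwarz inequality within each column gives $\|\sum_ay_au_a\|^2\le s\|y\|^2$, so $\|X\|\le s$.

**Case 3.** Condition on the magnitudes. For $i\ne j$,

$$\mathbb E|X_{ij}|^{4/3}\le\Big(\sum_au_{ai}^2u_{aj}^2\Big)^{2/3}\le\sum_a|u_{ai}u_{aj}|^{4/3}.$$

The sum over $i\neq j$ is at most $\sum_ak_a^{2/3}\le ps^{2/3}$. On the diagonal, $X_{jj}\le s$, so $\sum_jX_{jj}^2\le sp$. Take expectations in (17), and apply Hölder's inequality separately on and off the diagonal:

$$(1-\alpha)\big(\alpha-\sqrt{\mathbb E\Delta}\big)\le(s\,\mathbb E\Delta)^{1/2}+(s^2\,\mathbb E\Delta)^{1/4}.$$

This forces $s^2\,\mathbb E\Delta\ge c$.

**Case 4.** Write $W=[z,W_1]$, and let $P^\lambda=W^\top(WW^\top+\lambda I)^{-1}W$ for $\lambda>0$. Then $P^\lambda_{11}=t/(1+t)$, where $t=z^\top Yz$ and $Y=(W_1W_1^\top+\lambda I)^{-1}$.

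Choose $b>0$ so that the Lipschitz function $h(x)=e^{-bx/(1-x)}$ on $[0,1)$ has $h(\alpha)=3/4$. Let $U=h(P_{11}^\lambda)=e^{-bt}$. Condition on $Y$, and put $\sigma^2=\mathbb E(U-3/4)^2$ and $\theta=s/d$.

The characteristic function of $z$ has the form $\psi(y)=\prod_a(1-\theta\ell(y_a))$ with $0\le\ell\le2$. For $y\sim\mathcal N(0,2bY)$, we have $\mathbb EU=\mathbb E\psi(y)$. Differentiating the product, with the law of the nonzero values held fixed, shows that $-\theta\,\partial_\theta\psi\ge\psi(1-\psi)$. On the other hand, if $n$ is the number of nonzeros of $z$, then

$$|\theta\,\partial_\theta\mathbb EU|=\frac{|\operatorname{Cov}(U,n)|}{1-\theta}\le\sigma\sqrt{2s}.$$

Let $z'$ be an independent copy of $z$, and let $U_\pm=\exp(-b(z\pm z')^\top Y(z\pm z'))$. By symmetry, $\mathbb E\psi^2=\mathbb EU_+=\mathbb EU_-$. We have $U_++U_-\le1+U_+U_-$, and the parallelogram law gives $\mathbb EU_+U_-=(\mathbb EU^2)^2$. Combining these facts,

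$$\sigma\sqrt{2s}\ge\mathbb E\psi-\mathbb E\psi^2\ge\mathbb EU-\frac{1+(\mathbb EU^2)^2}2\ge\frac{47}{512}-K\sigma .$$

Hence $\sigma^2\ge c/s$ for every $Y$, and $\mathbb E(P^\lambda_{11}-\alpha)^2\ge c/s$. Letting $\lambda\downarrow0$ and using the exchangeability of the columns gives $\mathbb E\Delta\ge c/s$. □

### 3.4. Explicit projections

Our first example attains the rate $s^{-2}$. It uses the construction of mutually unbiased bases from families of parallel lines [18].

**Proposition 4** (Orthonormal rows). *Write $\alpha=a/b$ in lowest terms. For every $s\ge2ab$, there is an $s$-sparse shuffled tiling $W$ with $WW^\top=I$ and*

$$\limsup_p\mathcal E(W)\le Ks^{-2},$$

*where $p$ runs over the multiples of its block length.*

*Proof.* A real symmetric matrix with prescribed spectrum and diagonal exists whenever the spectrum majorizes the diagonal [19]. So there is a $b\times b$ projector of rank $a$ with constant diagonal $\alpha$. Write it as $Q^\top Q$, where $Q$ has $a$ orthonormal rows and has columns $Q_1,\dots,Q_b$.

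Let $k$ be the largest power of two with $ak\le s$, so that $k>s/(2a)\ge b$. Choose $b$ distinct slopes in the plane $\mathbb F_k^2$. On each of the $k$ lines of the $j$-th slope, place the $k$ rows of a normalized $k\times k$ Hadamard matrix. These $k^2$ vectors are the rows of an orthogonal matrix $O_j$. Two lines of different slopes meet in exactly one point, so $O_jO_l^\top$ has entries $\pm1/k$ for $j\ne l$.

The matrix

$$W_0=[\,Q_1\otimes O_1^\top,\ \dots,\ Q_b\otimes O_b^\top\,]$$

has orthonormal rows, $N=bk^2$ columns, and at most $ak$ nonzeros per column. The $(j,l)$ block of its projector is $(Q_j^\top Q_l)\,O_jO_l^\top$. Thus $B$ has zero diagonal and entries of size at most $1/k$. Since $\|B\|_F^2=\alpha(1-\alpha)N$, we get $\Delta(W_0)\le\alpha(1-\alpha)/k^2$. Proposition 2 completes the proof. □

Together with Proposition 3, this settles the well-conditioned case. To come within $\varepsilon$ of the limit of [2], order $\varepsilon^{-1/2}$ nonzeros per column are necessary and sufficient. Symmetric i.i.d. entries need at least order $\varepsilon^{-1}$.

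Cases 2 and 3 of Proposition 3 might suggest that $s^{-2}$ is a barrier for all matrices. The next example shows that it is not. It amplifies a small finite gain by Kronecker powers, a device familiar from the study of linear circuits [20].

**Proposition 5** (Ill-conditioning helps). *Let $\alpha=1/2$ and $\gamma=\log_3(1331/107)=2.294\ldots$. For every $s\ge1$, there is an $s$-sparse shuffled tiling $W$ with entries in $\{0,\pm1\}$ and*

$$\limsup_p\mathcal E(W)\le Ks^{-\gamma},$$

*where $p$ runs over the multiples of its block length.*

*Proof.* Let $A$ be the $25\times25$ matrix that acts on functions on $\mathbb Z_5^2$ by

$$(Ax)(i,j)=x(i,j)+x(i+1,j)+x(i,j+1).$$

It has three ones in each row and in each column. Its eigenvalues are $1+\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are fifth roots of unity. None vanishes, since that would require primitive cube roots of unity. Translation-invariant matrices commute, so $U=A^{-1}A^\top$ is orthogonal and translation-invariant.

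Consider the array, indexed by $0\le i,j\le4$,

$$T=\begin{pmatrix}3&4&3&-1&-1\\4&4&-2&2&-2\\3&-2&0&0&-2\\-1&2&0&2&-1\\-1&-2&-2&-1&2\end{pmatrix}.$$

Adding each entry to its cyclic neighbours below and to the right gives $11$ at $(0,0)$, $(1,0)$ and $(0,1)$, and $0$ elsewhere. That is, $AT=11A^\top e_{(0,0)}$. Every column of $U$ is therefore a translate of $T/11$, and its fourth powers sum to

$$\lambda=\frac{3\cdot4^4+3\cdot3^4+10\cdot2^4+6}{11^4}=\frac{107}{1331}=3^{-\gamma}.$$

Let $m=\lfloor\log_3s\rfloor$ and

$$W_0=[\,A^{\otimes m},\ (A^\top)^{\otimes m}\,]=A^{\otimes m}\,[\,I,\ U^{\otimes m}\,].$$

This is a $0/1$ matrix of full row rank with $3^m\le s$ ones per column. For its row space,

$$B=\frac12\begin{pmatrix}0&U^{\otimes m}\\(U^{\otimes m})^\top&0\end{pmatrix}.$$

Sums of fourth powers multiply under Kronecker products, so $\Delta(W_0)=\lambda^m/16\le Ks^{-\gamma}$. Proposition 2 completes the proof. □

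The two examples can be compared exactly at $\alpha=1/2$. The orthonormal design has $16s^2\Delta=1$ when $s\geq 4$ is a power of two. The ill-conditioned design has $16s^2\Delta=(963/1331)^m$ at $s=3^m$, which is about $0.72$, $0.52$, $0.38$ and $0.27$ for $s=3,9,27,81$.

The condition number of the second design is $(3(1+\sqrt5)/2)^m\le s^{1.44}$, so it does not grow with $p$. Some growth in $s$ is unavoidable: by Proposition 3, an excess of order $s^{-\gamma}$ requires $\chi\ge cs^{(\gamma-2)/2}$.

## 4. CONCLUSIONS AND FUTURE WORKS

For two equiprobable Gaussian classes with a well-conditioned covariance, we measured how much sparsity costs relative to the universal limit of projected LDA. The best well-conditioned projections lose exactly order $s^{-2}$, and symmetric i.i.d. projections lose at least order $s^{-1}$. At $d=p/2$, an ill-conditioned matrix beats every well-conditioned one, and every one with independent random signs, by a power of $s$.

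The optimal exponent without any restriction remains open. At $d=p/2$ it lies between $2.294$ and $3$, and Propositions 1 and 2 reduce its determination to minimizing $\Delta$ over sparse matrices. It would also be useful to extend Proposition 5 to other ratios, and to decide whether standard sparse sign sketches attain their lower bound $s^{-2}$.
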